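# Is identification necessary for normality? Series IV estimation with a surplus of instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper obtains the distribution of the series two-stage least squares estimator of a nonparametric IV regression with no lower bound on the singular values of the operator. The number of regressors may be any fraction, bounded away from one, of the number $L$ of instruments, where $\log^3 n\le L=o(\sqrt{n/\log n})$. We assume a mildly smooth design whose density ratio is bounded above and below, a nondegenerate light-tailed outcome, and an undersmoothed regular sieve. Every linear functional of the estimator is then approximately Gaussian. The error bound is uniform over functionals and over strong, weak, incomplete, and irrelevant instruments. The center is a pseudo-true value determined by two explicit fixed-point equations, and a sandwich interval covers it uniformly, possibly conservatively. In a fixed model with a large local sieve, the pseudo-true function converges to the element of the identified set that minimizes a weighted prediction error, with weights solving a Schrödinger-type system. Intervals for nonidentified functionals shrink to this limit and have length of order $L^{-1/2}$.

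**Keywords:** nonparametric IV regression, completeness, weak identification, many instruments, random matrices.

**JEL Classifications:** C14, C26

## 1 Introduction

The nonparametric IV regression $Y=\varphi(Z)+U$, $\mathbb E[U|W]=0$, leads to the equation

$$K\varphi=r,$$

where $K$ is the conditional expectation given $W$ and $r=\mathbb E[Y|W]$. The singular values of $K$ measure the strength of the instrument. They decay to zero, they may all be small, and some may vanish. The completeness condition rules out the last possibility, but it cannot be tested (Canay, Santos, and Shaikh, 2013). A useful distribution theory should therefore hold whatever the singular values are.

Babii and Florens (2020) take a first step. They show that without completeness the Tikhonov estimator converges to the best approximation $\varphi_1$, which is the solution of minimal norm. For linear functionals they find Gaussian limits in some cases and weighted chi-squared limits in others. Their distributional result for the nonparametric IV regression concerns an irrelevant instrument and a fixed bandwidth for $W$. They point out that a full treatment of weak instruments is missing for this model.

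We study that problem for series two-stage least squares (2SLS) with $J$ functions of $Z$ and $L$ functions of $W$; see Newey and Powell (2003) and Blundell, Chen, and Kristensen (2007). We allow a Tikhonov penalty of order at most $L/n$. Throughout, $J/L$ is bounded away from one, $L$ lies between $\log^3 n$ and $\sqrt{n/\log n}$, and the boundedness, smoothness, and undersmoothing conditions of Section 2 hold.

Our first contribution is a single Gaussian approximation for all degrees of identification. For every linear functional $\hat\theta$ of the estimator,

$$\sup_x\left|\Pr\left(\frac{\hat\theta-\theta_n}{\sigma_n}\le x\right)-\Phi(x)\right|\le C\left\{L^{-1/2}+\left(\frac{L^2\log n}{n}\right)^{1/8}\right\}.$$

The constant depends neither on the functional nor on the singular values of $K$. Identification thus affects the center and the scale of the distribution, but not its shape. We also give a standard error that is valid for $\theta_n$, possibly conservatively, under the same conditions when $L^2\log n/n\to0$.

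Our second contribution is to determine the center. It can lie of order $\sqrt L$ standard deviations away from the structural value, so a first-order description is not enough. We compute it to within $O(L^{-1/2})$ standard deviations from two fixed-point equations. For a fixed model and large local sieves, these reduce to two integral equations. The estimator then selects the element of the identified set that best predicts $Y$ under a weighted loss. This is generally not $\varphi_1$. For 2SLS with scalar variables and spline knots at quantiles, the limit agrees with $\varphi$ in the identified directions and with the confounded regression $\mathbb E[Y|Z]$ in all others.

Existing normal approximations need much more identification. Chen and Pouzo (2015) and Chen and Christensen (2018) assume point identification, and the conditions of the latter keep every singular value of the sieve problem far above the noise level $\sqrt{L/n}$. Santos (2011), Bennett et al. (2022), and Shen et al. (2026) dispense with completeness, but treat root-$n$ estimable functionals. Van der Laan, Kallus, and Bibaut (2025) study jackknife estimators with many weak instruments under source conditions. Han, Lane, and Sokullu (2026) obtain convergence rates along sequences of weak but complete instruments.

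The underlying mechanism is known for a fixed number of regressors. Phillips (1989) shows that unidentified 2SLS coefficients are centered at least squares. Bekker (1994) and Han and Phillips (2006) show that many instruments restore normality and add a variance term to the criterion. The difficulty here is that the number of weakly identified or nonidentified directions may be proportional to $L$, so the sample Hessian does not concentrate around its mean. Our fixed-point equations have the form found by Hachem, Loubaton, and Najim (2007) for noncentered random matrices with independent entries. In our problem the entries are dependent, the mean is unbounded, and the penalty may be zero.

The paper proceeds as follows. Section 2 describes the model and defines the pseudo-true function. Section 3 states the Gaussian approximation. Section 4 treats inference on linear functionals. Section 5 finds the limit in a fixed nonidentified model. Section 6 concludes. Proofs are in Appendix A.1, and Appendix B.1 states the probabilistic results that they use.

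## 2 Identification

### 2.1 Model and estimator

We observe an i.i.d. sample $(Y_i,Z_i,W_i)_{i=1}^n$ and write $\mathbb E_n$ for sample averages. The operator $K:L_2(Z)\to L_2(W)$ and its adjoint are

$$K\phi=\mathbb E[\phi(Z)|W],\qquad K^*\psi=\mathbb E[\psi(W)|Z].$$

The identified set is $\Phi^{\rm ID}=\varphi+\mathcal N(K)$. If $P_0$ is the orthogonal projection on $\mathcal N(K)$, then $\varphi_1=\varphi-P_0\varphi$.

Let $a=a(Z)\in\mathbf R^J$ and $b=b(W)\in\mathbf R^L$ be vectors of basis functions. The estimator depends only on their spans, so we normalize $\mathbb E[aa']=I$ and $\mathbb E[bb']=I$. We identify $\beta\in\mathbf R^J$ with the function $\beta(z)=a(z)'\beta$, and $\gamma\in\mathbf R^L$ with $\gamma(w)=b(w)'\gamma$. Put

$$\hat S=\mathbb E_n[ba'],\quad \hat r=\mathbb E_n[bY],\quad \hat G_a=\mathbb E_n[aa'],\quad \hat G_b=\mathbb E_n[bb'].$$

The estimator is

$$\hat\varphi=(\hat S'\hat G_b^{-1}\hat S+\alpha\hat G_a)^{-1}\hat S'\hat G_b^{-1}\hat r,$$

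defined arbitrarily if an inverse does not exist. The choice $\alpha=0$ is 2SLS. We write $S=\mathbb E[ba']$, denote its singular values by $\lambda_1,\dots,\lambda_J$, and let $\lambda_{\min}$ be the smallest.

Fix a constant $C_0\ge2$.

**Assumption 2.1.** *(i) The law of $(Z,W)$ has a density $k$ with respect to the product of its marginals, and $1/C_0\le k\le C_0$. (ii) $\mathbb E[e^{|Y|/C_0}|Z,W]\le C_0$ and $\mathrm{Var}(Y|Z,W)\ge1/C_0$. (iii) Each of $k(z,w)$ and $k(z,w)\mathbb E[Y|Z=z,W=w]$ can be written as $\sum_l f_l(z)g_l(w)$ with $\sum_lf_l^2\le C_0$ and $\sum_lg_l^2\le C_0$.*

Condition (i) excludes variables common to $Z$ and $W$. Condition (iii) is a smoothness requirement. It holds if $Z\in[0,1]^d$ and both functions lie, for every $w$, in a fixed Hölder ball of order $\nu>d/2$ in $z$. To see this, take for $(f_l)$ an orthonormal basis of a Sobolev space of order between $d/2$ and $\nu$. Independence of $Z$ and $W$ is allowed.

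**Assumption 2.2.** *(i) $\|a(z)\|^2\vee\|b(w)\|^2\le C_0L$. (ii) $J\le(1-1/C_0)L$, $\log^3n\le L\le\sqrt{n/\log n}$, and $0\le\alpha\le C_0L/n$. (iii) There is $\beta^\circ\in\mathbf R^J$ with $\|\beta^\circ\|\le C_0$ such that $U^\circ=Y-\beta^\circ(Z)$ satisfies $\|\mathbb E[bU^\circ]\|^2\le C_0L/n$.*

Condition (i) is standard for splines, wavelets, and trigonometric series. Condition (iii) is a weak form of undersmoothing. If $\Pi_J$ is the projection on the span of $a$, it holds when $\|\varphi\|\le C_0$ and $\|K(\varphi-\Pi_J\varphi)\|^2\le C_0L/n$. Neither assumption bounds any $\lambda_j$ from below.

### 2.2 The pseudo-true function

Put

$$\rho=L/n,\qquad\kappa=\alpha/\rho,\qquad\bar X=\rho^{-1/2}S,\qquad\bar y=\rho^{-1/2}\mathbb E[bY].$$

For bounded functions $\omega(w)\ge0$ and $\eta(z)\ge0$ with $\mathbb E\omega>0$, define

$$A=\mathbb E[(\kappa+\omega(W))aa'],\qquad B=\mathbb E[(1+\eta(Z))bb'],$$

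$$\bar R=(A+\bar X'B^{-1}\bar X)^{-1},\qquad\bar Q=(B+\bar XA^{-1}\bar X')^{-1}.$$

Consider the equations

$$\omega(w)=\frac{b(w)'\bar Qb(w)}{L},\qquad\eta(z)=\frac{a(z)'\bar Ra(z)}{L}.\tag{1}$$

**Proposition 2.1.** *Under Assumptions 2.1 and 2.2, system (1) has a unique solution $(\omega_n,\eta_n)$. It satisfies $\omega_n\le C_0$, $\eta_n\le C_0^3$, and $\mathbb E\omega_n=1-J/L+\kappa\mathbb E\eta_n$.*

With $A,B,\bar R$ evaluated at this solution, the *pseudo-true function* is

$$\varphi_n=\arg\min_{\beta\in\mathbf R^J}\Big\{(\bar y-\bar X\beta)'B^{-1}(\bar y-\bar X\beta)+\mathbb E[\omega_n(W)(Y-\beta(Z))^2]+\kappa\|\beta\|^2\Big\}.\tag{2}$$

Equivalently, $\varphi_n=\bar R(\bar X'B^{-1}\bar y+\mathbb E[a\omega_nY])$.

The first term of (2) is an IV criterion. The second is a least squares criterion created by the sampling noise in the moments. When $J/L$ is small, $\omega_n$ is close on average to the leverage $\|b\|^2/L$ and $\eta_n$ is small. Otherwise the fitted coefficients absorb part of the noise, and (1) accounts for this.

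**Example 2.1** (Convolution on the circle). Let $Z$ and $W$ be uniform on the circle, let $(e_j)$ be the trigonometric basis, and let $k(z,w)=\sum_j\lambda_je_j(z)e_j(w)$. The sine and cosine of each frequency share the same $\lambda_j\ge0$. Use the first $J$ and $L$ basis functions, with $J,L$ odd, and take $\alpha=0$. Then $\omega_n$ and $\eta_n$ are constant. With $F_j=n\lambda_j^2/L$ and $\tau=\omega_n(1+\eta_n)$, equations (1) and (2) become

$$\tau=1-\frac1L\sum_{j\le J}\frac{F_j}{F_j+\tau},\qquad\langle\varphi_n-\varphi,e_j\rangle=\frac{\tau}{\tau+F_j}\,\mathbb E[Ue_j(Z)],\quad j\le J.$$

Each coefficient moves from its structural value to its least squares value as $F_j$ falls from infinity to zero.

## 3 Nonasymptotic Gaussian approximation

On the span of $a$, any linear functional has the form $\beta\mapsto\mu'\beta$ for some $\mu\in\mathbf R^J$. This includes weighted averages, values at a point, and derivatives at a point. Put $\hat\theta=\mu'\hat\varphi$ and $\theta_n=\mu'\varphi_n$. The following is our main result.

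**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold. There is $C$, depending only on $C_0$, with the following property. For every $n\ge C$ and $\mu\ne0$, there is a nonrandom $\sigma_n>0$ such that*

$$\frac1C\le\frac{\sigma_n^2}{\mu'(nS'S+LI)^{-1}\mu}\le C\tag{3}$$

*and*

$$\sup_x\left|\Pr\left(\frac{\hat\theta-\theta_n}{\sigma_n}\le x\right)-\Phi(x)\right|\le C\left\{L^{-1/2}+\left(\frac{L^2\log n}{n}\right)^{1/8}\right\}.$$

Up to a negligible truncation of $Y$, $\sigma_n^2$ is the variance that $\hat\theta$ would have if $(\hat r,\hat S)$ were Gaussian with the same first two moments and both Gram matrices were identities. The classical variance is of order $\mu'(nS'S)^{-1}\mu$, which is infinite when $\mu$ is outside the range of $S'$. In (3), the sampling noise adds $LI$ even when $\alpha=0$.

Since the bound is nonasymptotic, it applies along any sequence of distributions satisfying the assumptions with the same $C_0$. Each singular value may drift to zero at its own rate.

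The chi-squared limit in Theorem 4.2 of Babii and Florens (2020) holds for a fixed bandwidth, the analogue of a fixed $L$. Theorem 3.1 shows that no such limit arises in the regime studied here. Some surplus of instruments is needed, since exactly identified equations with irrelevant instruments have Cauchy-type limits (Phillips, 1989). We do not know the weakest sufficient condition on $L-J$.

## 4 Linear functionals

To estimate the scale, define

$$\hat\xi=(\hat S'\hat G_b^{-1}\hat S+\alpha\hat G_a)^{-1}\mu,\qquad\hat q=\hat G_b^{-1}\hat S\hat\xi,\qquad\hat\gamma=\hat G_b^{-1}(\hat r-\hat S\hat\varphi),$$

$$\hat\sigma^2=\frac1n\,\mathbb E_n\Big[\big\{\hat q(W)(Y-\hat\varphi(Z))+\hat\xi(Z)\hat\gamma(W)\big\}^2\Big].$$

The first term in braces alone gives the usual heteroskedasticity-robust variance. The second appears in the misspecification-robust variances of Hall and Inoue (2003) and Lee (2018). Under weak identification it need not be negligible even in a correctly specified model.

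**Theorem 4.1.** *Consider any sequence of distributions, bases, penalties, and functionals $\mu\ne0$ such that Assumptions 2.1 and 2.2 hold with a fixed $C_0$ and $L^2\log n/n\to0$. There are nonrandom $\varsigma_n\in[1/C,1]$ such that $\sigma_n/\hat\sigma-\varsigma_n\to0$ in probability. Consequently,*

$$\sup_x\left|\Pr\left(\frac{\hat\theta-\theta_n}{\hat\sigma}\le x\right)-\Phi(x/\varsigma_n)\right|\to0,$$

*and the interval $\hat\theta\pm\Phi^{-1}(1-\delta/2)\hat\sigma$ covers $\theta_n$ with probability at least $1-\delta-o(1)$. If also $n\lambda_{\min}^2/L\to\infty$, then $\varsigma_n\to1$.*

The interval is therefore too long by at most a constant factor, and it is asymptotically exact in the classical regime. Exactness in every regime can be obtained by splitting the sample into a fixed number of equal blocks, as in Ibragimov and Müller (2010). By Theorem 3.1, the one-sample $t$-statistic of the block estimates is then asymptotically Student, once centered at the pseudo-true value for the block size.

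These statements concern $\theta_n$. Short intervals cannot cover the structural value uniformly; see Dufour (1997) and Graham and Rotnitzky (2026). The next result describes the gap between $\theta_n$ and the value at a sieve approximation $\beta^\circ$ of $\varphi$.

**Proposition 4.1.** *Under Assumptions 2.1 and 2.2,*

$$\theta_n-\mu'\beta^\circ=\mu'\bar R\big(\mathbb E[a\omega_nU^\circ]-\kappa\beta^\circ\big)+\rho^{-1/2}\mu'\bar R\bar X'B^{-1}\mathbb E[bU^\circ].$$

*For $n\ge C$ and $F(\mu)=\mu'\bar R\mu/\|\bar R\mu\|^2$, we have $F(\mu)\ge(1+n\lambda_{\min}^2/L)/C$ and*

$$\frac{|\theta_n-\mu'\beta^\circ|}{\sigma_n}\le C\left\{\sqrt{L/F(\mu)}+\sqrt n\,\|\mathbb E[bU^\circ]\|\right\}.$$

The quantity $F(\mu)$ acts as a population first-stage $F$-statistic for the functional. If the sieve bias is negligible, $F(\mu)/L\to\infty$ suffices for the interval to cover the structural value, whether or not $K$ is injective.

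## 5 Nonidentified models

We now fix the distribution and let the sieves grow. Write $\Pi_L$ for the projection on the span of $b$.

**Assumption 5.1.** *The distribution is fixed and $K\varphi=r$ for some $\varphi\in L_2(Z)$. Assumptions 2.1 and 2.2(i)–(ii) hold for all large $n$, and $L^2\log n/n\to0$. The projections $\Pi_J$ and $\Pi_L$ converge strongly to the identity, and $\|K(I-\Pi_J)\|^2=O(L/n)$.*

This implies Assumption 2.2(iii) with $\beta^\circ=\Pi_J\varphi$, after increasing $C_0$. No smoothness or source condition is placed on $\varphi$.

**Assumption 5.2.** *(i) $\sum_{j\le J}\min\{1,n\lambda_j^2/L\}=o(L)$. (ii) $n\alpha/L\to\kappa_\infty$, while $\|a\|^2/L\to\ell_Z$ and $\|b\|^2/L\to\ell_W$ weakly in $L_2$. (iii) For every bounded $h$, $\mathbb E\|h(Z)a-\mathbb E[h(Z)aa']a\|^2=o(L)$, and likewise for $b$ and functions of $W$.*

Condition (i) says that few singular values exceed the noise level. Condition (iii) says that the bases are local.

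Condition (iii) holds for tensor-product splines with quasi-uniform knots. Indeed, its left side is the squared Hilbert–Schmidt norm of $(I-\Pi_J)h\Pi_J$. If $h$ is the indicator of a box, this operator annihilates all B-splines except the $o(J)$ that meet the boundary. General $h$ follows by $L_2$ approximation and Assumption 2.2(i). The same count shows that $\ell_W\,dP_W$ is the limiting distribution of the knots for $W$, and that $\ell_Z\,dP_Z$ is $c=\lim J/L$ times the one for $Z$.

If $k$ is Hölder of order $\nu>d/2$ in $z$, the rate conditions of both assumptions hold for splines of high enough order with $J\asymp L$ and $n^{d/(2\nu+d)}\le L=o(\sqrt{n/\log n})$.

**Theorem 5.1.** *(i) Under Assumption 5.1, the distance from $\varphi_n$ to $\Phi^{\rm ID}$ tends to zero, and $\langle\hat\varphi,\mu\rangle\to\langle\varphi,\mu\rangle$ in probability for every $\mu\in\mathcal N(K)^\perp$.*

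*(ii) If Assumption 5.2 also holds, the system*

$$\omega\,(1+K\eta)=\ell_W,\qquad\eta\,(\kappa_\infty+K^*\omega)=\ell_Z\tag{4}$$

*has a unique bounded nonnegative solution. Let*

$$\varphi^\star=\arg\min_{\phi\in\Phi^{\rm ID}}\Big\{\mathbb E[\omega(W)(Y-\phi(Z))^2]+\kappa_\infty\|\phi\|^2\Big\}.\tag{5}$$

*Then $\|\varphi_n-\varphi^\star\|\to0$, and $\langle\hat\varphi,\mu\rangle\to\langle\varphi^\star,\mu\rangle$ in probability for every $\mu\in L_2(Z)$.*

Without the additive terms $1$ and $\kappa_\infty$, (4) is Schrödinger's system, which rescales the law of $(Z,W)$ by a product $\eta(z)\omega(w)$ to match prescribed marginals. Here those marginals are the knot distributions. The theorem concerns linear functionals of $\hat\varphi$ and does not assert its convergence in norm.

**Example 5.1** (Knots at quantiles). For scalar variables with knots at population quantiles, $\ell_W=1$ and $\ell_Z=c$. Then $\omega$ is the positive constant solving $\omega+c\omega/(\kappa_\infty+\omega)=1$, and

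$$\varphi^\star=\varphi_1+\frac{\omega}{\omega+\kappa_\infty}\,P_0\,\mathbb E[Y|Z].$$

For 2SLS this is $\varphi+P_0\mathbb E[U|Z]$, so the whole confounding bias survives in the null space. As $\kappa_\infty\to\infty$ we recover the best approximation. The leading correction, $\kappa_\infty^{-1}P_0\mathbb E[Y|Z]$, is the series analogue of the mean of the chi-squared limit in Theorem 4.2 of Babii and Florens (2020).

One might hope that a failure of identification shows up as a wide interval. The next result shows that the interval shrinks regardless.

**Corollary 5.1.** *Suppose that Assumption 5.1 holds, and consider the functional $\langle\cdot,\mu\rangle$ with $0\ne\mu\in L_2(Z)$. Then*

$$\|P_0\mu\|^2/C-o_P(1)\le L\hat\sigma^2\le C\|P_0\mu\|^2+o_P(1).$$

*If Assumption 5.2 also holds and $\langle\varphi^\star-\varphi,\mu\rangle\ne0$, the interval of Theorem 4.1 covers $\langle\varphi,\mu\rangle$ with probability tending to zero.*

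It is thus $\sqrt L\,\hat\sigma$, and not $\hat\sigma$, that vanishes exactly when the functional is identified. This convergence is not uniform, so it does not provide a test of completeness.

## 6 Conclusion

With a proportional surplus of instruments and under the conditions of Section 2, series 2SLS is asymptotically Gaussian at every degree of identification. Completeness determines what the estimator is centered on. When it fails, identified functionals are still estimated consistently under Assumption 5.1. Under Assumption 5.2 the others are estimated with growing precision around a least squares value that can depend on the bases. The case $J/L\to1$, designs with unbounded or vanishing density ratios, and an asymptotically exact standard error without sample splitting remain open.

# APPENDIX

## A.1 Proofs

The constants $C$ and $c_1>0$, and those implicit in $O(\cdot)$, depend only on $C_0$ and may change from line to line. We write $\|\cdot\|_F$ for the Frobenius norm.

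For a pair $(\omega,\eta)$, put

$$\mathcal M=\begin{pmatrix}A&\bar X'\\\bar X&-B\end{pmatrix}^{-1}=\begin{pmatrix}\bar R&\bar T'\\\bar T&-\bar Q\end{pmatrix},\qquad\bar T=B^{-1}\bar X\bar R.$$

Call the pair *admissible* if both functions take values in $[0,C]$ and $\mathbb E\omega\ge1/C_0$. In that case $G=\kappa+K^*\omega$ and $H=1+K\eta$ take values in $[c_1,C]$, and $A=\mathbb E[Gaa']$, $B=\mathbb E[Hbb']$. Moreover $\|\mathcal M\|\le C$, because

$$(x_1,-x_2)'\mathcal M^{-1}(x_1,x_2)=x_1'Ax_1+x_2'Bx_2.$$

The first lemma is a quantitative form of the classical uniqueness argument for monotone subhomogeneous maps.

**Lemma A.1.** *If two admissible pairs each satisfy (1) up to errors of at most $\varepsilon$ in the uniform norm, then they differ by at most $C\varepsilon$ in that norm.*

*Proof.* Index the pairs by 1 and 2. Let $t\in[1,C]$ be the smallest number with $H_2\le tH_1$ and $G_2\ge G_1/t$ a.s. We show that $t-1\le C\varepsilon$, and may assume $t>1$.

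The two inequalities give $\bar R_2\le t\bar R_1$. Hence

$$H_2\le1+t(H_1-1)+C\varepsilon\le t_1H_1,\qquad t_1=t-c_1(t-1)+C\varepsilon.$$

It suffices to prove $t-t_1\le C\varepsilon$, so suppose that $x=t_1/t<1$. Then $\bar Q_2\ge Q_x/t$, where

$$Q_x=(xB_1+\bar XA_1^{-1}\bar X')^{-1}\ge\bar Q_1.$$

The matrix $B_1^{-1/2}\bar XA_1^{-1}\bar X'B_1^{-1/2}$ has at least $L-J$ zero eigenvalues, so

$$\mathrm{tr}\,B_1(Q_x-\bar Q_1)\ge(L-J)(1/x-1).$$

Since $B_1\le CI$ and $k\ge1/C_0$, it follows that

$$G_2\ge G_1/t+c_1(1-x)-C\varepsilon.$$

The inequality for $H$ holds with $t_1<t$. By minimality of $t$, the inequality for $G$ cannot also be improved. Thus $c_1(1-x)\le C\varepsilon$, as required.

Exchanging the pairs gives $\|G_1-G_2\|_\infty+\|H_1-H_2\|_\infty\le C\varepsilon$. Therefore $\|\mathcal M_1-\mathcal M_2\|\le C\varepsilon$, and the claim follows from (1). □

*Proof of Proposition 2.1.* The diagonal blocks of $\mathcal M^{-1}\mathcal M=I$ are $A\bar R+\bar X'\bar T=I_J$ and $\bar X\bar T'+B\bar Q=I_L$. Hence $\mathrm{tr}\,B\bar Q-\mathrm{tr}\,A\bar R=L-J$. At a solution of (1), this reads

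$$\mathbb E[\omega(1+\eta)]-\mathbb E[\eta(\kappa+\omega)]=1-J/L,$$

which is the stated identity. It gives $A\ge C_0^{-2}I$, and hence $\eta\le C_0^3$. Also $\bar Q\le I$, so $\omega\le C_0$. Every solution is therefore admissible, and uniqueness follows from Lemma A.1.

For $\kappa>0$, system (1) defines a continuous map from $\{(\bar R,\bar Q):0\le\bar R\le I/\kappa,\ 0\le\bar Q\le I\}$ to itself. Brouwer's theorem gives a solution. The bounds above do not depend on $\kappa$, so a limit point as $\kappa\downarrow0$ solves (1) at $\kappa=0$. By uniqueness, the solution is continuous there. □

### Preliminaries for Theorems 3.1 and 4.1

*Normalization.* Scale $\mu$ so that $\mu'(I+\bar X'\bar X)^{-1}\mu=1$. Then (3) says that $L\sigma_n^2\in[1/C,C]$. Put $\mu_1=(I+\bar X'\bar X)^{-1}\mu$ and $\mu_2=\bar X\mu_1$, so that

$$\mu=\mu_1+\bar X'\mu_2,\qquad\|\mu_1\|^2+\|\mu_2\|^2=1.$$

With $\mathcal M$ evaluated at the solution of (1), define

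$$\bar{\mathbf s}=\mathcal M(\mathbb E[a\omega_nY],\bar y),\qquad\bar{\mathbf p}=\mathcal M(\mu,0)=(0,\mu_2)+\mathcal M(\mu_1,B\mu_2).$$

Then $\|\bar{\mathbf p}\|\le C$ and $\theta_n=(\mu,0)'\bar{\mathbf s}=\bar{\mathbf p}'(\mathbb E[a\omega_nY],\bar y)$.

*Two inequalities.* Let $a^+=(Y,a')'$. For any $L\times(J+1)$ matrix $M$, Assumption 2.1(i)–(ii) gives

$$\mathbb E(b'Ma^+)^2\le C\|M\|_F^2.\tag{A.1}$$

For any $L\times J$ matrix $M$, $x\in L_2(W)$, and $v\in L_2(Z)$,

$$|\mathbb E[x(W)\,b'Ma\,v(Z)]|\le C\|M\|\|x\|\|v\|,\qquad|\mathbb E[x(W)\,b'Ma\,Y]|\le C\|M\|\|x\|.\tag{A.2}$$

Indeed, by Assumption 2.1(iii) the first expectation equals $\sum_l\mathbb E[xg_lb]'M\,\mathbb E[vf_la]$. By Bessel's inequality it is at most $\|M\|\sum_l\|xg_l\|\|vf_l\|$ in absolute value, and Cauchy–Schwarz applies. The second bound uses the other expansion with $v=1$.

*Truncation.* Replace $Y$ by $Y^\flat=Y\mathbf 1\{|Y|\le\sqrt L\}$. Since $L\ge\log^3n$, both $\Pr(Y\ne Y^\flat)$ and $\mathbb E[(Y-Y^\flat)^2|Z,W]$ are at most $n^{-10}$ for $n\ge C$. The sample changes with probability at most $n^{-9}$, and $\theta_n$ changes by $O(n^{-4})$. The bounds (A.1) and (A.2), the variance lower bound, and Assumption 2.2(iii) persist with larger constants. We may therefore assume $|Y|\le\sqrt L$, so that $\|a^+\|^2\le CL$.

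*Linearization.* Let $X^+=(y,X)$ be any $L\times(J+1)$ matrix such that $X$ has full column rank. Put

$$N^+=X^+-(\bar y,\bar X),\qquad N=X-\bar X,\qquad\Gamma=1+\|N^+\|+1/\sigma_{\min}(X),$$

$$\mathcal R=\begin{pmatrix}\kappa I&X'\\X&-I\end{pmatrix}^{-1}=\begin{pmatrix}R&T'\\T&-Q\end{pmatrix},$$

where $R=(\kappa I+X'X)^{-1}$, $T=XR$, and $Q=I-XRX'$. Define

$$\mathbf s=(\beta,-\gamma)=\mathcal R(0,y),\qquad\mathbf p=(\xi,q)=\mathcal R(\mu,0),\qquad\theta=\mu'\beta=q'y.$$

Direct multiplication shows that

$$\mathbf s=(\beta^\circ,0)+\mathcal R(-\kappa\beta^\circ,\,y-X\beta^\circ),\qquad\mathbf p=(0,\mu_2)+\mathcal R(\mu_1-N'\mu_2,\,\mu_2).\tag{A.3}$$

We also have $q=X\xi$ and $1=\mu'\mu_1=\kappa\xi'\mu_1+q'(\mu_2+N\mu_1)$. Together with Assumption 2.2(iii), these identities give

$$\|\mathcal R\|+\|\mathbf s\|+\|\mathbf p\|\le C\Gamma^3,\qquad\|q\|\ge1/(C\Gamma).\tag{A.4}$$

These bounds do not involve $\bar X$, which is why the results are uniform in the strength of the instrument.

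For a direction $\Delta=(\Delta_y,\Delta_X)$, put

$$\mathbf d_1=(\Delta_X'\gamma,\ \Delta_y-\Delta_X\beta),\qquad\mathbf d_2=(\Delta_X'q,\ \Delta_X\xi).$$

If a subscript $t$ denotes evaluation at $X^++t\Delta$, the resolvent identity gives

$$\mathbf s_t=\mathbf s+t\mathcal R_t\mathbf d_1,\qquad\mathbf p_t=\mathbf p-t\mathcal R_t\mathbf d_2,\qquad\theta_t=\theta+t\,\mathbf p'\mathbf d_1-t^2\mathbf d_2'\mathcal R_t\mathbf d_1.\tag{A.5}$$

In particular, the norm of the gradient of $\theta$ and the operator norm of its Hessian are at most $C\Gamma^9$. The derivative of $\theta$ in the direction $\Xi=ba^{+\prime}$ is

$$\psi=\xi(Z)\gamma(W)+q(W)(Y-\beta(Z)).$$

Put $V=\mathbb E\psi^2$, where the expectation is over $(Y,Z,W)$ with $X^+$ fixed. This is a polynomial of degree four in $(\mathbf s,\mathbf p)$. By (A.1), its derivatives of all orders are bounded by $C(1+\|\mathbf s\|+\|\mathbf p\|)^4$.

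*Sample and Gaussian matrices.* The *sample matrix* is $\rho^{-1/2}(\hat r,\hat S)$. It has $N^+=\sum_i\Delta_i$, with $\Delta_i=(nL)^{-1/2}(\Xi_i-\mathbb E\Xi)$ and $\|\Delta_i\|_F\le C\sqrt\rho$. The *Gaussian matrix* replaces each $\Delta_i$ by an independent centered Gaussian matrix with the same covariance. We write $\mathsf E$ for expectations over the Gaussian matrix. By (A.1), its covariance is at most $(C/L)I$. A *hybrid* replaces any subset of the summands and may omit one of them.

**Lemma A.2.** *Let $n\ge C$. (i) For the Gaussian matrix, $\mathsf E\Gamma^j\le C^j$ for $1\le j\le L/C$. (ii) For every hybrid, $\Pr(\Gamma>C)\le Cn^{-3}$.*

*Proof.* (i) Adding a suitable independent centered Gaussian matrix to $N^+$ produces a matrix with i.i.d. $N(0,C/L)$ entries. By Jensen's inequality, $\mathsf E\|N^+\|^j\le C^j$ for $j\le L$.

For the smallest singular value, we follow the method of Sankar, Spielman, and Teng (2006) and Bürgisser and Cucker (2010). Let $O$ be an $L\times(L-1)$ matrix with orthonormal columns orthogonal to $\mathbb Eb$. Under the product of the marginals, $b'OMa$ has mean zero and variance $\|M\|_F^2$. Since $k\ge1/C_0$, its variance under the true law is at least $\|M\|_F^2/C_0$. Thus $D=\sqrt{C_0L}\,O'X$ is distributed as a standard Gaussian matrix plus an independent matrix. Condition on the latter, and put $\Lambda=(D'D)^{-1}$.

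For a fixed unit vector $e$, the number $1/(e'\Lambda e)$ is the squared distance from $De$ to the subspace $D(e^\perp)$, which is independent of $De$. It is therefore stochastically larger than $\chi^2_{L-J}$. With $j=\lfloor(L-J)/4\rfloor$, this gives

$$\mathsf E(e'\Lambda e)^j\le\left(\frac2{L-J}\right)^j.$$

Now average over $e$ uniform on the sphere. The average of $(e'\Lambda e)^j$ is at least

$$\|\Lambda\|^j\prod_{i=0}^{j-1}\frac{2i+1}{J+2i}\ge\|\Lambda\|^j\frac{j!}{L^j}\ge(c_1\|\Lambda\|)^j.$$

Hence $\mathsf E\|\Lambda\|^j\le(C/L)^j$. Since $\sigma_{\min}(X)^{-2}\le C_0L\|\Lambda\|$, part (i) follows. The same proof applies with $n-1$ summands.

(ii) For Gaussian matrices, part (i) and Markov's inequality give $\Pr(\Gamma>C)\le Ce^{-L/C}$. For a hybrid, condition on its Gaussian summands. Apply Theorem B.1 with $t=4\log n$ to

$$\begin{pmatrix}0&N^{+\prime}\\N^+&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}I&X'\\X&-I\end{pmatrix}.$$

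In both cases $v_1\le C$, $v_2\le CL^{-1/2}$, and $v_3\le C\sqrt\rho$. By Assumption 2.2(ii), the resulting bound on the Hausdorff distance tends to zero uniformly. The first matrix has norm $\|N^+\|$. The second has no eigenvalue in $(-1,1)$, and its smallest positive eigenvalue is $(1+\sigma_{\min}(X)^2)^{1/2}$. Both Gaussian bounds therefore transfer to the hybrid. □

**Lemma A.3.** *Let $n\ge C$, and let $\sigma_n^2$ be the variance of $\theta$ at the Gaussian matrix. At that matrix:*

*(i) $c_1\le L\sigma_n^2\le\mathsf EV\le C$ and $\mathrm{Var}(V)\le C/L$;*

*(ii) the Kolmogorov distance between $(\theta-\mathsf E\theta)/\sigma_n$ and $N(0,1)$ is at most $CL^{-1/2}$;*

*(iii) $|\mathsf E\theta-\theta_n|\le C/L$.*

*Proof.* Assume $\kappa>0$, so that all functions of $X^+$ below are smooth with polynomial growth. The constants do not depend on $\kappa$. The case $\kappa=0$ then follows by dominated convergence, using (A.4), Lemma A.2(i), and the continuity of the solution of (1).

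(i) The Poincaré inequality gives $L\sigma_n^2\le\mathsf EV\le C$ and $\mathrm{Var}(V)\le C/L$. For the lower bound, split $y=y_1+y_2$, where $y_2$ is the Gaussian counterpart of the moments of $b(Y-\mathbb E[Y|Z,W])$. Then $y_2$ is uncorrelated with $(y_1,X)$, hence independent of it, and has covariance at least $(c_1/L)I$. Since $\theta=q'y$ and $q$ depends only on $X$, (A.4) yields $L\sigma_n^2\ge c_1\mathsf E\|q\|^2\ge c_1$.

(ii) By Theorem B.2 and (A.5), the distance is at most $CL^{-3/2}/\sigma_n^2$.

(iii) *Step 1: concentration of the weights.* Define

$$\tilde\omega(w)=b(w)'Qb(w)/L,\qquad\tilde\eta(z)=a(z)'Ra(z)/L,$$

and put $\omega_0=\mathsf E\tilde\omega$, $\eta_0=\mathsf E\tilde\eta$. The pair $(\omega_0,\eta_0)$ is admissible, because $0\le Q\le I$, $\mathrm{tr}\,Q\ge L-J$, and $\mathsf E\|R\|\le C$. Let $\mathcal M_0$ be the associated matrix.

We have $K^*\tilde\omega(z)=L^{-1}\mathrm{tr}(Q\,\mathbb E[bb'|Z=z])$ and $\|\mathbb E[bb'|Z=z]\|\le C_0$. The derivative of this trace in a direction $\Delta$ is therefore at most $CL^{-1/2}\|\mathcal R\|^2\|\Delta\|_F$. The same holds for $K\tilde\eta(w)$. By the Poincaré inequality,

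$$\sup_z\mathrm{Var}\,K^*\tilde\omega(z)+\sup_w\mathrm{Var}\,K\tilde\eta(w)\le C/L^2.\tag{A.6}$$

*Step 2: integration by parts.* In this step only, let $(\beta,-\gamma)=\mathcal R(\mathbf v+\iota(0,y))$ and $u=\iota Y-\beta(Z)$. We consider two cases: $\iota=0$ with a nonrandom unit vector $\mathbf v$, and $\iota=1$ with $\mathbf v=0$. Thus

$$(\kappa\beta-X'\gamma,\ X\beta+\gamma)=\mathbf v+\iota(0,y).\tag{A.7}$$

The derivatives in the direction $\Xi=ba^{+\prime}$ are

$$\partial_\Xi\beta=Ra\,\gamma(W)+T'b\,u,\qquad\partial_\Xi\gamma=Qb\,u-Ta\,\gamma(W).$$

The matrix $N^+$ has the covariance of $\Xi/\sqrt L$. In Gaussian integration by parts, the centering of $\Xi$ contributes $O(1/L)$, because $\|\mathbb E\Xi\|\le C$. Therefore, with errors in the Euclidean norm,

$$\mathsf E[N'\gamma]=\mathsf E\,\mathbb E[a\,\tilde\omega(W)u]-\frac1L\mathsf E\,\mathbb E[a\,(b'Ta)\gamma(W)]+O(1/L),$$

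$$\mathsf E[N\beta]=\mathsf E\,\mathbb E[b\,\tilde\eta(Z)\gamma(W)]+\frac1L\mathsf E\,\mathbb E[b\,(b'Ta)u]+O(1/L).$$

The terms containing $b'Ta$ are $O(1/L)$ by (A.2). For a nonrandom unit vector $x\in\mathbf R^J$, Cauchy–Schwarz and (A.6) give

$$\big|\mathsf E\,\mathbb E[x(Z)\,K^*(\tilde\omega-\omega_0)(Z)\,\beta(Z)]\big|\le(C/L)(\mathsf E\|\beta\|^2)^{1/2}\le C/L.$$

The analogous bound holds for $\tilde\eta$ and $\gamma$. Hence

$$\mathsf E[N'\gamma]=\iota\,\mathbb E[a\omega_0Y]-\mathbb E[\omega_0aa']\,\mathsf E\beta+O(1/L),$$

$$\mathsf E[N\beta]=\mathbb E[\eta_0bb']\,\mathsf E\gamma+O(1/L).$$

Taking expectations in (A.7) now yields

$$\mathcal M_0^{-1}\,\mathsf E(\beta,-\gamma)=\mathbf v+\iota\,(\mathbb E[a\omega_0Y],\bar y)+O(1/L).\tag{A.8}$$

*Step 3: comparison with the fixed point.* With $\iota=0$, (A.8) gives $\|\mathsf E\mathcal R-\mathcal M_0\|\le C/L$. Thus $(\omega_0,\eta_0)$ solves (1) up to $C/L$. By Lemma A.1,

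$$\|\omega_0-\omega_n\|_\infty+\|\mathcal M_0^{-1}-\mathcal M^{-1}\|\le C/L.$$

With $\iota=1$, (A.8) then gives $\mathcal M^{-1}(\mathsf E\mathbf s-\bar{\mathbf s})=O(1/L)$. Finally, $\mathsf E\theta-\theta_n=\bar{\mathbf p}'\mathcal M^{-1}(\mathsf E\mathbf s-\bar{\mathbf s})$ and $\|\bar{\mathbf p}\|\le C$. □

The next lemma uses Lindeberg's replacement method, as in Chatterjee (2006).

**Lemma A.4.** *Let $n\ge C$, and suppose that $h:\mathbf R\to\mathbf R$ and its first three derivatives are bounded by $C_h$. The expectations of $h(\sqrt L\theta)$ at the sample and Gaussian matrices differ by at most $CC_hL/\sqrt n$. The same holds for $h(V)$.*

*Proof.* Replace the summands one at a time. At a given step, let $X^+$ be the hybrid that omits the current summand, and let $\Delta$ be either version of that summand. Then $\Delta$ is independent of $X^+$. By Lemma A.2(ii), we may condition on an $X^+$ with $\Gamma\le C$, at a cost of $CC_hn^{-3}$.

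Expand the function of $X^++t\Delta$ to second order at $t=0$. The Taylor polynomial has the same expectation for both versions of $\Delta$, so only the remainder matters.

The bound $\|\Delta\|_F\le C\sqrt\rho$ always holds for the sample summand. By Gaussian concentration, it fails for the Gaussian summand with probability at most $e^{-L}$. On that event the remainder is at most $CC_hL(1+\|\Delta\|_F^2)$, which contributes $O(C_hn^{-3})$. All expectations below are restricted to the complementary event. There $\Gamma\le C$ for all $t\in[0,1]$, and $\|\partial_t^j\mathcal R_t\|\le C\rho^{j/2}$ for $j\le3$.

Put $\zeta=\|\mathbf d_1\|^2+\|\mathbf d_2\|^2$. The covariance of $\Delta$ is at most $C(nL)^{-1}I$, so

$$\mathbb E(\mathbf p'\mathbf d_1)^2\le\frac C{nL},\qquad\mathbb E\zeta\le\frac Cn,\qquad\zeta\le C\rho.$$

By (A.5), uniformly in $t$,

$$|\partial_t\theta_t|\le|\mathbf p'\mathbf d_1|+C\zeta\le C\sqrt\rho,\qquad|\partial_t^2\theta_t|\le C\zeta,\qquad|\partial_t^3\theta_t|\le C\sqrt\rho\,\zeta.$$

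Since $L^2\le n$, we have $\mathbb E\zeta^2\le C\rho/n\le C/(nL)$. Hence

$$\mathbb E\sup_t|\partial_t^3h(\sqrt L\theta_t)|\le CC_h\left(\frac{L^{3/2}\sqrt\rho}{nL}+\frac{L}{\sqrt{nL}}\sqrt{\frac\rho n}+\frac{\sqrt{L\rho}}n\right)\le\frac{CC_hL}{n^{3/2}}.$$

Similarly, (A.5) gives $\|\partial_t^j(\mathbf s_t,\mathbf p_t)\|\le C\rho^{(j-1)/2}\sqrt\zeta$ for $j=1,2,3$. Thus $|\partial_t^3h(V_t)|\le CC_h\rho\sqrt\zeta$, whose expectation obeys the same bound. Summing over the $n$ steps proves the lemma. □

*Proof of Theorem 3.1.* Approximate the indicators of half-lines by smooth functions with a transition of width $\varepsilon\le1$, so that $C_h\le C\varepsilon^{-3}$. By Lemmas A.3 and A.4, at the sample matrix the Kolmogorov distance between $(\theta-\theta_n)/\sigma_n$ and $N(0,1)$ is at most

$$C\big(L^{-1/2}+\varepsilon+\varepsilon^{-3}L/\sqrt n\big).$$

Take $\varepsilon=(L^2/n)^{1/8}$.

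It remains to restore the Gram matrices. Define $\hat{\mathbf s}$ and $\hat{\mathbf p}$ as $\mathbf s$ and $\mathbf p$, but with $\mathcal R^{-1}$ replaced by $\mathcal R^{-1}+\mathcal D$, where

$$\mathcal D=\mathrm{diag}\big(\kappa(\hat G_a-I),\ I-\hat G_b\big).$$

In the notation of Section 4,

$$\hat{\mathbf s}=(\hat\varphi,-\rho^{-1/2}\hat\gamma),\qquad\hat{\mathbf p}=(\rho\hat\xi,\rho^{1/2}\hat q).$$

By Theorem B.3 and Lemma A.2(ii), with probability at least $1-C/n$ we have $\|\mathcal D\|\le C\sqrt{\rho\log n}$ and $\Gamma\le C$. On this event,

$$\|\hat{\mathbf s}-\mathbf s\|+\|\hat{\mathbf p}-\mathbf p\|\le C\sqrt{\rho\log n},\qquad|\hat\theta-\theta|=|\mathbf p'\mathcal D\hat{\mathbf s}|\le C\sqrt{\rho\log n}.\tag{A.9}$$

Therefore $|\hat\theta-\theta|/\sigma_n\le C(L^2\log n/n)^{1/2}$, which proves the bound. Statement (3) is Lemma A.3(i). □

*Proof of Theorem 4.1.* Let $\hat\psi$ be $\psi$ evaluated at $(\hat{\mathbf s},\hat{\mathbf p})$. Then $L\hat\sigma^2=\mathbb E_n\hat\psi^2$. With probability tending to one, $\hat\psi=b'Ma^+$ for a matrix with $\|M\|_F\le C$.

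Apply Theorem B.3 to $b\otimes a^+$. Its squared norm is at most $CL^2$, and its second moment matrix is bounded by (A.1). Together with (A.9), this gives $L\hat\sigma^2=V+o_P(1)$, with $V$ evaluated at the sample matrix. Lemmas A.3(i) and A.4 give $V=\mathsf EV+o_P(1)$. The first claims follow with $\varsigma_n^2=L\sigma_n^2/\mathsf EV$.

Suppose now that $\sigma_{\min}(\bar X)^2=n\lambda_{\min}^2/L\to\infty$, and work at the Gaussian matrix. Then $\|\mu_1\|\to0$, and $\|R\|+\|T\|\to0$ in probability. Also $Q\mu_2=\kappa T\mu_1-QN\mu_1$. By (A.3), the norms of $\beta-\beta^\circ$, $\xi$, and $q-\mu_2$ tend to zero in probability. The moment bounds of Lemma A.2 then give

$$\mathsf E\,\mathbb E(\psi-\psi^\circ)^2\to0,\qquad\psi^\circ=\mu_2(W)U^\circ.$$

Moreover $\mathbb E\psi^\circ=O(\sqrt\rho)$. The Poincaré inequality, applied to $\theta-\mu_2'(y-X\beta^\circ)$, yields

$$L\sigma_n^2=\mathrm{Var}(\psi^\circ)+o(1)=\mathsf EV+o(1).\qquad\square$$

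*Proof of Proposition 4.1.* Subtract $\beta^\circ=\bar R(A+\bar X'B^{-1}\bar X)\beta^\circ$ from the closed form of $\varphi_n$ to obtain the identity. Its first term is at most $C\|\bar R\mu\|$ in absolute value. Since $\bar T'\bar T\le\bar R$, the second is at most $\rho^{-1/2}(\mu'\bar R\mu)^{1/2}\|\mathbb E[bU^\circ]\|$.

The matrix $\bar R$ lies between constant multiples of $(I+\bar X'\bar X)^{-1}$. Hence $\sigma_n^2\ge c_1\mu'\bar R\mu/L$ by (3), and $F(\mu)\ge1/\|\bar R\|\ge c_1(1+n\lambda_{\min}^2/L)$. □

*Proof of Theorem 5.1.* Write $\kappa_n=n\alpha/L$.

(i) The criterion (2) is bounded at $\Pi_J\varphi$, and $K^*\omega_n\ge c_1$. Hence $\|\varphi_n\|\le C$ and $\|\Pi_L(r-K\varphi_n)\|^2\le C\rho$. Every subsequence has a further subsequence along which $\kappa_n\to\kappa_\infty$ and $(\omega_n,\eta_n,\varphi_n)\to(\omega,\eta,\phi)$ weakly in $L_2$. Then $\phi\in\Phi^{\rm ID}$.

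Define $\varphi^\star$ by (5) for this $(\omega,\kappa_\infty)$. It exists and is unique because $K^*\omega\ge c_1$. Put $u=Y-\varphi^\star(Z)$ and

$$g_n=\mathbb E[\omega_nu|Z]-\kappa_n\varphi^\star,\qquad g=\mathbb E[\omega u|Z]-\kappa_\infty\varphi^\star.$$

The first-order condition for (5) says that $g\perp\mathcal N(K)$. Since $k$ and $\mathbb E[Y|Z,W]$ are bounded, $g_n\to g$ pointwise, and hence in $L_2$ by dominated convergence. Therefore

$$\langle g_n,\varphi_n-\varphi^\star\rangle\to\langle g,\phi-\varphi^\star\rangle=0.$$

Let $m_n=\mathbb E[\omega_nu^2]+\kappa_n\|\varphi^\star\|^2$. The value of (2) at $\varphi_n$ is at least

$$m_n-2\langle g_n,\varphi_n-\varphi^\star\rangle+c_1\|\varphi_n-\varphi^\star\|^2.$$

Its value at $\Pi_J\varphi^\star$ is $m_n+o(1)$, because

$$\|K(I-\Pi_J)\varphi^\star\|\le\|K(I-\Pi_J)\|\,\|(I-\Pi_J)\varphi^\star\|=o(\sqrt\rho).\tag{A.10}$$

It follows that $\|\varphi_n-\varphi^\star\|\to0$ along the subsequence. This proves the claim about the distance. For each $\mu\in L_2(Z)$, Theorem 3.1 gives $\langle\hat\varphi-\varphi_n,\mu\rangle=O_P(L^{-1/2})$, which completes (i).

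(ii) It suffices to show that every subsequential limit $(\omega,\eta)$ solves (4), and that (4) has at most one solution.

The $j$-th largest eigenvalue of $A^{-1/2}\bar X'B^{-1}\bar XA^{-1/2}$ is at most $C$ times that of $\bar X'\bar X$. Thus $A^{-1}-\bar R$ is positive semidefinite, and its trace is $o(L)$ by Assumption 5.2(i). Hence $\eta_n-a'A^{-1}a/L\to0$ in $L_1$.

The functions $G_n=\kappa_n+K^*\omega_n$ converge boundedly and pointwise to $G=\kappa_\infty+K^*\omega$. By Bessel's inequality,

$$\|A-\mathbb E[Gaa']\|_F^2\le\mathbb E[(G_n-G)^2\|a\|^2]=o(L).$$

With Assumption 5.2(iii), this gives $\mathbb E\|Ga-Aa\|^2=o(L)$. Therefore

$$\frac{G\,a'A^{-1}a-\|a\|^2}{L}=\frac{a'A^{-1}(Ga-Aa)}L\to0\quad\text{in }L_1.$$

Taking weak limits yields $G\eta=\ell_Z$. The same argument with $B$, $\bar Q$, and $b$ yields $(1+K\eta)\omega=\ell_W$.

For uniqueness, take two bounded nonnegative solutions and put $H_j=1+K\eta_j$. Suppose that $t=\operatorname{ess\,sup}H_2/H_1>1$. Then $\omega_2\ge\omega_1/t$, so $\eta_2\le t\eta_1$, and so $H_2\le tH_1-(t-1)$. Since $H_1$ is bounded, this contradicts the definition of $t$. By symmetry $H_1=H_2$, and the solutions coincide. □

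*Proof of Corollary 5.1.* Let $\mu_J=\mathbb E[a\mu(Z)]$ and $t_n=\mu_J'(I+S'S/\rho)^{-1}\mu_J$. Then

$$t_n=\min_{x\in\mathbf R^L}\big\{\rho\|x\|^2+\|\mu_J-S'x\|^2\big\}=\max_{\beta\in\mathbf R^J}\big\{2\mu_J'\beta-\|\beta\|^2-\|S\beta\|^2/\rho\big\}.$$

Taking $x=\Pi_Lf$ for a fixed $f\in L_2(W)$ gives $\limsup t_n\le\inf_f\|\mu-K^*f\|^2=\|P_0\mu\|^2$. Taking $\beta=\Pi_JP_0\mu$ gives $\|S\beta\|=o(\sqrt\rho)$ as in (A.10), so $\liminf t_n\ge\|P_0\mu\|^2$.

The first claim now follows from (3) and Theorem 4.1. The second follows because $\hat\sigma\to0$ and $\hat\theta\to\langle\varphi^\star,\mu\rangle$ in probability. □

## B.1 Probabilistic tools

**Theorem B.1** (Spectrum universality; Brailovskaya and van Handel, 2024, Section 2.2). *Let $M=M_0+\sum_iM_i$ be a self-adjoint $m\times m$ matrix, where $M_0$ is nonrandom and the $M_i$ are independent, self-adjoint, and centered. Let $M^G$ be Gaussian with the same mean and covariance. Put*

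$$v_1^2=\|\mathbb E(M-M_0)^2\|,\qquad v_2^2=\sup_{\|x\|=\|y\|=1}\mathbb E|\langle x,(M-M_0)y\rangle|^2,\qquad v_3=\operatorname{ess\,sup}\max_i\|M_i\|.$$

*There is a universal $C$ such that, for every $t\ge0$, with probability at least $1-me^{-t}$ the Hausdorff distance between the spectra of $M$ and $M^G$ is at most*

$$C\big(v_2t^{1/2}+v_3^{1/3}v_1^{2/3}t^{2/3}+v_3t\big).$$

**Theorem B.2** (Poincaré inequalities). *Let $x$ be a Gaussian vector with covariance $\Sigma$, and let $f\in C^2$ satisfy $\mathbb Ef(x)^4<\infty$. Then $\mathrm{Var}f(x)\le\mathbb E[\nabla f'\Sigma\nabla f]$. By Chatterjee (2009, Theorem 2.2), the total variation distance between $f(x)$ and the normal law with the same mean and variance is at most*

$$\frac{2\sqrt5\,\|\Sigma\|^{3/2}\,(\mathbb E\|\nabla f\|^4)^{1/4}\,(\mathbb E\|\nabla^2f\|^4)^{1/4}}{\mathrm{Var}f(x)}.$$

**Theorem B.3** (A consequence of the matrix Bernstein inequality; Tropp, 2012). *Let $x_1,\dots,x_n$ be i.i.d. vectors of dimension at most $n$. Suppose that $\|x_i\|^2\le v$, $\|\mathbb Ex_ix_i'\|\le C_1$, and $v\log n\le C_1n$. Then, with probability at least $1-1/n$,*

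$$\|\mathbb E_nxx'-\mathbb Exx'\|\le C\sqrt{v\log n/n},$$

*where $C$ depends only on $C_1$.*
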